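\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\te}{\tilde e}

\begin{document}

\title{Separable Barriers: Rigidity and a Two-Hop Limit for Lossless Port-Hamiltonian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
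\maketitle

\begin{abstract}
Port-transversal control barrier functions are assembled from terms that each depend on a single subsystem.
We ask what such a barrier can certify when the terms, and the monotone rule that combines them, are arbitrary.
We study port-Hamiltonian networks with scalar subsystems, constant interconnection, strictly convex superlinear storages, and one input per port.
Our main result is a rigidity theorem: on every connected set of two or more lossless unactuated nodes, a compact separable controlled invariant set projects onto a sublevel set of a shifted Hamiltonian.
Neither smoothness of the barrier nor an input bound is assumed.
For an upper bound on one state whose unactuated component is lossless, it follows that separable safe sets can fill the allowable set if and only if one linear condition holds.
This condition is weaker than port insulation, comes with an explicit barrier, and requires a port within two hops.
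For a two-sided bound on the same state, port insulation is necessary and sufficient.
Finally, the one-sided obstruction persists under small losses when the efforts are bi-Lipschitz, whereas heavy damping removes it on uniform linear ladders of every length.
\end{abstract}

\section{Introduction}

A safety constraint that the input affects only indirectly has to be reshaped before it can serve as a control barrier function (CBF)~\cite{ames}.
Exponential and high-order CBFs~\cite{nguyen,xiao} and constructions based on feedback linearization~\cite{cohen} do so with terms that mix the states of several subsystems.
Energy-aware CBFs~\cite{singletary,califano} subtract stored energy instead.
For port-Hamiltonian networks, Leung and Par\'e~\cite{leung} reshape a specification $\varphi$ into the port-transversal barrier
\begin{equation}\label{eq:source}
 h_\gamma(x)=\varphi(x)-\frac1\gamma\sum_j\beta_jH_j(x_j),
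\end{equation}
where $j$ runs over the ports adjacent to the constrained nodes.
Its safe sets fill the interior of the allowable set as $\gamma\to\infty$.
Their feasibility theorem assumes, among other conditions, \emph{port insulation}: all neighbors of the constrained nodes are ports.
The same assumption underlies the extension to learned storages in~\cite{bayes}.

It is natural to try to remove this assumption by subtracting more storages, by replacing them with other single-node functions, or by combining them through a maximum rather than a sum.
How far from the ports can such a barrier work?
Separable certificates have been studied as Lyapunov functions of monotone systems~\cite{dirr} and as products of local invariant sets~\cite{nilsson}, and topological obstructions to general CBFs are given in~\cite{desa}.
We know of no earlier result that classifies separable safe sets or limits them by graph distance.

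We answer the question for networks of scalar subsystems in which the part enclosed by the ports is lossless.
On that part, the only compact separable safe sets are sublevel sets of shifted Hamiltonians, unless it is a single node (Theorem~\ref{thm:rigid}).
The invariance of these sublevel sets is known from shifted passivity~\cite{jaya,monshi}, and reference governors use Lyapunov sublevel sets around forced equilibria to enforce constraints~\cite{freire}.
Our contribution is the converse.
It leads to an exact replacement for port insulation, which allows graph distance two and excludes distance three (Theorem~\ref{thm:hop}).
We then examine weak and strong dissipation (Theorem~\ref{thm:loss}).

\subsection*{Notation}
For index sets $I,J$, we write $x_I$ and $A_{IJ}$ for subvectors and submatrices, $I^c$ for the complement, and $\cS_I=\{x_I:x\in\cS\}$ for the projection of a set $\cS$.
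The $j$th unit vector is $\one_j$, and $x[j\to t]$ is $x$ with its $j$th entry replaced by $t$.
The norm $\|\cdot\|$ is Euclidean.

\section{Problem Formulation}

\noindent\textit{System Dynamics.}
We consider scalar subsystems indexed by $\cV=\{1,\dots,N\}$, with dynamics
\begin{equation}\label{eq:sys}
 \dot x=Ae(x)+Gu,\qquad A=Q-R .
\end{equation}
Here $e_j=H_j'(x_j)$ is the effort of node $j$, the constant matrix $Q$ is skew-symmetric, and $R=\operatorname{diag}(R_j)\succeq0$ is constant.
The columns of $G$ are the vectors $\one_p$ for $p$ in a nonempty set $\cP$ of ports.
Nodes $j$ and $k$ are neighbors if $Q_{jk}\ne0$, and we take this graph to be connected.
Node $j$ is \emph{lossless} if $R_j=0$.
The following assumption is in force throughout.

\begin{assumption}[Storage]\label{ass:storage}
Each $e_j$ is a locally Lipschitz increasing bijection of $\R$, and $H_j(0)=e_j(0)=0$.
\end{assumption}

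A set is \emph{controlled invariant} if, from each of its points, some locally integrable input keeps the state in the set for all $t\ge0$.

\vspace{0.5em}
\noindent\textit{Separable sets.}
We want to cover all barriers of the form
\begin{equation}\label{eq:agg}
 h(x)=-\Phi\bigl(V_1(x_1),\dots,V_N(x_N)\bigr),
\end{equation}
where the $V_j$ are real functions and $\Phi$ is nondecreasing in each argument.
Only one property of $\{h\ge0\}$ will be used.

\begin{definition}[Separable set]\label{def:sep}
A set $\cS$ is \emph{separable} if, for all $x,y\in\cS$ and all $j$,
\begin{equation}\label{eq:exchange}
 x[j\to y_j]\in\cS\quad\text{or}\quad y[j\to x_j]\in\cS .
\end{equation}
\end{definition}

For~\eqref{eq:agg}, the first alternative holds if $V_j(y_j)\le V_j(x_j)$, and the second holds otherwise.
Condition~\eqref{eq:exchange} is a one-set version of the independence axiom of conjoint measurement~\cite{krantz}.

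\vspace{0.5em}
\noindent\textit{Allowable set.}
Fix a node $b\notin\cP$ at graph distance $d$ from $\cP$, and a number $c>0$.
Unless stated otherwise,
\[
 \cA=\{x\in\R^N:x_b\le c\}.
\]

\begin{definition}[Separable enforceability]
A \emph{separable safe set} is a nonempty, compact, separable, controlled invariant subset of $\cA$.
The set $\cA$ is \emph{separably enforceable} if every compact subset of $\operatorname{int}(\cA)$ lies in a separable safe set.
\end{definition}

Compactness corresponds to the compact boundary assumed in~\cite{leung}; Remark~\ref{rem:noncompact} relaxes it.
We address three problems:
\begin{enumerate}[(P1)]
 \item Describe the separable safe sets on the lossless unactuated parts of the network.
 \item Decide which port placements make $\cA$ separably enforceable, and construct a barrier for them.
 \item Determine whether the answer survives dissipation.
\end{enumerate}

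\section{Main Results}

We first classify separable invariant sets and then apply the classification to barrier synthesis.

\subsection{Rigidity of Separable Sets}

\subsubsection{Cells and Steady States}
The relevant part of the network is the one that $b$ reaches without crossing a port.

\begin{definition}[Cell]
The \emph{cell} $\cC$ is the connected component of $b$ after the ports are deleted.
We put $\cO=\cV\setminus(\cC\cup\cP)$.
\end{definition}

Thus $Q_{\cC\cO}=0$, and port insulation means $\cC=\{b\}$.
Define two subspaces of $\R^{\cC}$:
\begin{align*}
 \cW&=\{Q_{\cC\cP}v:\ v\in\R^{\cP},\ Q_{\cO\cP}v\in\operatorname{im}A_{\cO\cO}\},\\
 \Lambda&=\{\lambda:\ A_{\cC\cC}\lambda\in\cW\}.
\end{align*}
The space $\cW$ contains the constant forcings that the ports can apply to the cell while $\cO$ is at equilibrium.
It does not depend on the losses in the cell, and it equals $\operatorname{im}Q_{\cC\cP}$ if $\cO=\emptyset$.
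Call $m\in\R^N$ a \emph{steady state} if $(Ae(m))_j=0$ for all $j\notin\cP$.
Since the efforts are bijections, $\Lambda$ is the set of values of $e_\cC(m)$ over all steady states.

\begin{example}[LC ladder of~\cite{leung}]\label{ex:lc}
Let $v_k=q_k/C_k$ and $i_k=\phi_k/L_k$.
Without inputs,
\begin{align*}
 \dot q_1&=i_1-i_2,&\dot\phi_1&=-v_1-R_{L_1}i_1,\\
 \dot q_2&=i_2,&\dot\phi_2&=v_1-v_2-R_{L_2}i_2 .
\end{align*}
The graph is the path $L_1,C_1,L_2,C_2$, and the constraint is $q_1\le c$.
For $\cP=\{L_1\}$, the cell is $\{C_1,L_2,C_2\}$ and $\cW=\R\one_{C_1}$.
The space $\Lambda$ is the line $v_1=v_2$, $i_2=0$.
\end{example}

The storage of node $j$ shifted to a center $m_j$ is
\[
 D_j(t;m_j)=H_j(t)-H_j(m_j)-e_j(m_j)(t-m_j),
\]
and its derivative is $\te_j=e_j(t)-e_j(m_j)$.
We omit the center when it is clear.
The function $D_j$ is nonnegative, strictly convex, and zero only at $m_j$.
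It takes each positive value at exactly two points, where $\te_j$ has opposite signs.
We write $D_I=\sum_{j\in I}D_j$ and call $\{z\in\R^I:D_I(z;m)\le E\}$, with $E\ge0$, an \emph{energy ball} centered at $m$.

\subsubsection{Anchors and Clamping}
A vector $\nu\neq0$ is an \emph{exterior normal} to a set $F$ at $z\in F$ if, for some $\tau>0$, the open ball with center $z+\tau\nu$ and radius $\tau\|\nu\|$ misses $F$.
If a curve in $F$ leaves $z$ with velocity $v$, then $\nu^\top v\le0$.
We use Bony's theorem in the following form~\cite{redheffer}.
\emph{Let $f$ be locally Lipschitz on an open set $\Omega$, and let $F\subseteq\Omega$ be relatively closed.
If $\nu^\top f(z)\le0$ for every exterior normal $\nu$ at every $z\in F$, then solutions of $\dot z=f(z)$ that start in $F$ remain there while they exist in $\Omega$.}

\begin{definition}[Anchor]
A number $m_j$ is an \emph{anchor} of a set $T$ at node $j$ if $x[j\to m_j]\in T$ for all $x\in T$.
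A vector $m$ is an anchor of $T$ if each of its entries is one.
\end{definition}

For the barrier~\eqref{eq:agg}, any minimizer of $V_j$ is an anchor at $j$.

\begin{lemma}[Clamping]\label{lem:clamp}
Let $T\subseteq\R^n$ be nonempty, closed, and separable.
\begin{enumerate}[\upshape(i)]
 \item If $x_j$ is bounded on $T$, then $T$ has an anchor at $j$.
 \item Suppose $T$ has an anchor $m_j$ at each $j\notin I$, and let $f:\R^n\to\R^I$ be locally Lipschitz.
 Suppose each $x\in T$ is the initial point of a curve in $T$ whose $I$-part has initial velocity $f(x)$.
 Then $T_I=\{z:(z,m_{I^c})\in T\}$.
 This set is closed, separable, and forward invariant under $\dot z=f(z,m_{I^c})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The sets $F(x)=\{t:x[j\to t]\in T\}$, for $x\in T$, are nonempty and compact.
If $s\in F(x)\setminus F(y)$ and $t\in F(y)\setminus F(x)$, then the pair $x[j\to s]$, $y[j\to t]$ violates~\eqref{eq:exchange}.
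Hence these sets are totally ordered by inclusion, and they have a common point.

(ii): Resetting the coordinates outside $I$ one at a time gives the formula for $T_I$, and with it closedness and separability.
The curve that starts at $(z,m_{I^c})$ projects to a curve in $T_I$ with initial velocity $f(z,m_{I^c})$.
Bony's theorem now applies.
\end{proof}

For the network, this means that a separable safe set must remain invariant when the ports are frozen, whatever controller was used to render it invariant.

\begin{lemma}[Clamped network]\label{lem:net}
Let $\cS$ be nonempty, compact, separable, and controlled invariant, with anchor $m$.
For each nonempty $I\subseteq\cV\setminus\cP$, the set $\cS_I$ is separable and forward invariant under
\begin{equation}\label{eq:clamped}
 \dot z=A_{II}e_I(z)+w,\qquad w=Q_{II^c}e_{I^c}(m).
\end{equation}
If $I=\cC$, then $w\in\cW$.
\end{lemma}

\begin{proof}
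Along every solution of~\eqref{eq:sys}, $x_I$ is continuously differentiable with derivative $(Ae(x))_I$.
Lemma~\ref{lem:clamp} gives the first claim.

Let $v=e_\cP(m)$.
If $\cO\ne\emptyset$, take $I=\cO$ and any $\ell$ with $\ell^\top A_{\cO\cO}=0$.
Along~\eqref{eq:clamped}, $\ell^\top z$ is bounded and has the constant derivative $\ell^\top Q_{\cO\cP}v$, which must therefore vanish.
Thus $Q_{\cO\cP}v\in\operatorname{im}A_{\cO\cO}$, and so $Q_{\cC\cP}v\in\cW$.
\end{proof}

\subsubsection{Energy Balls from Separability}
The next proposition is the main step.
It assumes no convexity, connectedness, or boundary regularity of the invariant set.

\begin{proposition}[Lossless rigidity]\label{prop:rigid}
Let $I$ be a connected set of at least two nodes, and let $w\in\R^I$.
Let $T\subset\R^I$ be nonempty, compact, separable, and forward invariant under $\dot z=Q_{II}e_I(z)+w$.
If $m$ is an anchor of $T$, then $Q_{II}e_I(m)+w=0$, and $T$ is an energy ball centered at $m$.
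\end{proposition}

\begin{proof}
We drop the subscript $I$.

\emph{Step 1: single nodes.}
By Lemma~\ref{lem:clamp} and $Q_{jj}=0$, the compact set $T_{\{j\}}$ is invariant under the constant field $(Qe(m)+w)_j$.
This constant must be zero.
Hence $m$ is an equilibrium, and the dynamics read $\dot z=Q\te$.

\emph{Step 2: edges.}
For an edge $\{j,k\}$, the set $T_{\{j,k\}}$ is invariant under
\begin{equation}\label{eq:osc}
 \dot z_j=Q_{jk}\te_k,\qquad\dot z_k=-Q_{jk}\te_j .
\end{equation}
This system conserves $D_j+D_k$.
Each positive level set is a closed convex curve without equilibria, hence a single periodic orbit.
So $T_{\{j,k\}}$ is a union of level sets.

Let $E_{jk}$ be the highest of these levels.
Projecting gives $T_{\{j\}}=\{D_j\le E_{jk}\}$, and likewise for $k$.
Edges that share a node therefore have the same highest level.
By connectedness, all $E_{jk}$ equal one number $E$.
The set $T_{\{j\}}\times\{m_k\}$ lies in $T_{\{j,k\}}$ and meets every level up to $E$.
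Thus
\begin{equation}\label{eq:disk}
 T_{\{j,k\}}=\{D_j+D_k\le E\}\quad\text{for every edge}.
\end{equation}

\emph{Step 3: membership depends only on the node energies.}
Let $z\in T$ and $D_j(t)<D_j(z_j)$.
Choose a neighbor $k$ of $j$.
Let $y$ agree with $m$ outside $\{j,k\}$, with $y_j=t$ and $D_k(y_k)=E-D_j(t)$.
By~\eqref{eq:disk} and Lemma~\ref{lem:clamp}, $y\in T$, while $y[j\to z_j]\notin T$.
Separability gives $z[j\to t]\in T$.
Since $T$ is closed, this also holds when $D_j(t)=D_j(z_j)$.
Consequently, with $s(z)=(D_j(z_j))_{j\in I}$ and the compact set $\Sigma=s(T)$,
\[
 T=\{z:s(z)\in\Sigma\}.
\]

\emph{Step 4: energy can be moved along any edge.}
Fix an edge $\{j,k\}$ and let $\Omega=\{\xi\in\R^I:\xi_j>0,\ \xi_k>0\}$.
Let $\nu$ be an exterior normal to $\Sigma\cap\Omega$ at $\xi$.
Every $z$ with $s(z)=\xi$ lies in $T$, so the image of its trajectory under $s$ stays in $\Sigma$.
Differentiating at time zero gives
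\[
 P(z)\coloneqq\sum_{i<l}(\nu_i-\nu_l)Q_{il}\te_i\te_l\le0 .
\]
Now choose such a $z$ at random, with independent coordinates.
If $\xi_i>0$, weight the two possible values of $z_i$ so that $\mathbb E\te_i=0$.
If $\xi_i=0$, then $\te_i=0$ already.
It follows that $\mathbb EP=0$, and hence $P=0$ almost surely.
By independence,
\[
 0=\mathbb E[P\te_j\te_k]=(\nu_j-\nu_k)Q_{jk}\,\mathbb E[\te_j^2]\,\mathbb E[\te_k^2].
\]
Therefore $\nu_j=\nu_k$.
By Bony's theorem, both constant fields $\pm(\one_j-\one_k)$ leave $\Sigma\cap\Omega$ invariant.
Since $\Sigma$ is closed, for every $\xi\in\Sigma\cap\Omega$ we obtain
\begin{equation}\label{eq:move}
 \xi+t(\one_j-\one_k)\in\Sigma,\qquad-\xi_j\le t\le\xi_k .
\end{equation}

Suppose next that $\xi\in\Sigma$ and $\xi_j>0=\xi_k$.
Take $z$ with $s(z)=\xi$.
The two choices of $z_j$ give different values of $\dot z_k=(Q\te)_k$, so we may assume $\dot z_k\ne0$.
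The trajectory from $z$ then yields points of $\Sigma\cap\Omega$ that converge to $\xi$, and~\eqref{eq:move} passes to the limit.
The case $\xi_k>0=\xi_j$ is symmetric, and the case $\xi_j=\xi_k=0$ is trivial.
So~\eqref{eq:move} holds for all $\xi\in\Sigma$.

\emph{Step 5: conclusion.}
The moves~\eqref{eq:move} are reversible.
Applied along a spanning tree, they transfer all the energy to one node $j$.
Hence a vector $\xi\ge0$ lies in $\Sigma$ if and only if $(\sum_i\xi_i)\one_j$ does.
By Step~2, this happens exactly when $\sum_i\xi_i\le E$.
\end{proof}

The converse direction is a shifted-passivity computation in the spirit of~\cite{jaya,monshi}, with a separate weight outside the cell.

\begin{lemma}[Shifted barrier]\label{lem:synth}
Let $R$ be arbitrary.
Let $m$ be a steady state, $E\ge0$, and $\epsilon>0$.
Under the feedback
\begin{equation}\label{eq:feedback}
 u=-(Ae(m))_\cP+(\epsilon^{-1}-1)\,Q_{\cP\cC}\te_\cC,
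\end{equation}
the function $h=E-D_\cC-\epsilon D_{\cC^c}$ satisfies $\dot h\ge0$.
The set $\{h\ge0\}$ is compact, separable, and controlled invariant with bounded inputs.
Its projection onto the cell is $\{D_\cC\le E\}$.
\end{lemma}

\begin{proof}
Put $\omega=\te_\cP^\top Q_{\cP\cC}\te_\cC$.
The closed loop is $\dot x=A\te+(\epsilon^{-1}-1)GQ_{\cP\cC}\te_\cC$.
Skew-symmetry and $Q_{\cC\cO}=0$ give
\[
 \dot D_\cC=-\omega-\sum_{j\in\cC}R_j\te_j^2,\qquad
 \dot D_{\cC^c}=\frac\omega\epsilon-\sum_{j\notin\cC}R_j\te_j^2 .
\]
Thus $\dot h\ge0$.
The remaining claims hold because each $D_j$ is coercive with minimum zero and~\eqref{eq:feedback} is locally Lipschitz.
\end{proof}

\begin{theorem}[Classification of separable invariant sets]\label{thm:rigid}
Consider~\eqref{eq:sys} under Assumption~\ref{ass:storage}.
Let $\cS$ range over the nonempty, compact, separable, controlled invariant sets.
\begin{enumerate}[\upshape(i)]
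 \item \emph{Rigidity.}
 Let $I$ be a connected set of at least two lossless nodes outside $\cP$, and let $m$ be an anchor of $\cS$.
 Then $(Qe(m))_I=0$, and $\cS_I$ is an energy ball centered at $m_I$.
 \item \emph{Complete list.}
 If the cell is lossless and $|\cC|\ge2$, the projections $\cS_\cC$ are exactly the energy balls whose centers satisfy $e_\cC(m)\in\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Apply Proposition~\ref{prop:rigid} to~\eqref{eq:clamped}.

(ii): By (i) and Lemma~\ref{lem:net}, $A_{\cC\cC}e_\cC(m)=-w\in\cW$.
Conversely, a center with effort in $\Lambda$ extends to a steady state, and Lemma~\ref{lem:synth} applies.
\end{proof}

Theorem~\ref{thm:rigid} resolves (P1).
It does not involve the allowable set, so it restricts separable barriers for every safety specification.

\subsection{Separable Barrier Synthesis}

\subsubsection{The Two-Hop Limit}
To fill a half-space, an energy ball must have its center far away in the direction of $b$ alone.
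The ports must be able to hold the cell at such a center.

\begin{definition}[Cancellation condition]
The port placement satisfies the \emph{cancellation condition} if
\begin{equation}\label{eq:cancel}
 Q_{\cC b}\in\cW .
\end{equation}
\end{definition}

In words, constant port efforts can cancel the action of $b$ on its unactuated neighbors.
When $R_b=0$, \eqref{eq:cancel} is equivalent to $\one_b\in\Lambda$.
Port insulation is the case $Q_{\cC b}=0$.
In general, \eqref{eq:cancel} forces every unactuated neighbor of $b$ to be adjacent to a port, so it implies $d\le2$.

\begin{lemma}[Uncovered box]\label{lem:box}
Let $b\in I$ and $|I|\ge2$, and let $\Lambda'\subset\R^I$ be a subspace with $\one_b\notin\Lambda'$.
There is a compact set $K\subset\{z_b<c\}$ that lies in no energy ball contained in $\{z_b\le c\}$ whose center satisfies $e_I(m)\in\Lambda'$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:box}.
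\end{proof}

\begin{theorem}[Separable enforceability]\label{thm:hop}
Consider~\eqref{eq:sys} under Assumption~\ref{ass:storage}.
\begin{enumerate}[\upshape(i)]
 \item \emph{Synthesis.}
 If $R_b=0$ and~\eqref{eq:cancel} holds, then $\cA$ is separably enforceable, for arbitrary losses elsewhere.
 It suffices to use
 \begin{equation}\label{eq:barrier}
  h_{\gamma,\epsilon}=c-x_b-\frac1\gamma\sum_{j\in\cC}H_j-\frac\epsilon\gamma\sum_{j\notin\cC}D_j(\,\cdot\,;m_j),
 \end{equation}
 where $\gamma,\epsilon>0$ and $m$ is a steady state with $e_\cC(m)=-\gamma\one_b$.
 Each such barrier satisfies the CBF inequality on its safe set with bounded inputs.
 \item \emph{Necessity.}
 If the cell is lossless, then $\cA$ is separably enforceable if and only if~\eqref{eq:cancel} holds.
 \item \emph{Local obstruction.}
 Suppose $b$ has a neighbor $j$ such that $j$ and all its neighbors are lossless and outside $\cP$.
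 Then $\cA$ is not separably enforceable, for arbitrary losses elsewhere.
 In particular, if the nodes within two hops of $b$ are lossless, separable enforceability requires $d\le2$.
 \item \emph{Two-sided bounds.}
 If the cell is lossless, then $\{|x_b|\le c\}$ is separably enforceable if and only if $b$ is port-insulated.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The steady state exists because $\one_b\in\Lambda$.
For this center,
\[
 D_\cC=\sum_{j\in\cC}H_j+\gamma x_b+D_b(0;m_b).
\]
So $\gamma h_{\gamma,\epsilon}$ is the function of Lemma~\ref{lem:synth} with $E=\gamma c+D_b(0;m_b)$, and~\eqref{eq:feedback} gives $\dot h_{\gamma,\epsilon}\ge0$.
The safe set lies in $\cA$ since $h_{\gamma,\epsilon}\le c-x_b$.
Let $K$ be compact with $c-x_b\ge\delta>0$ on $K$.
Choose $\gamma$ so that the first storage term in~\eqref{eq:barrier} is at most $\delta/2$ on $K$.
Then fix $m$, and choose $\epsilon$ so that the second is at most $\delta/2$ as well.

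(ii): Sufficiency is (i).
If~\eqref{eq:cancel} fails, then $|\cC|\ge2$ and $\one_b\notin\Lambda$.
Take $K$ from Lemma~\ref{lem:box} with $\Lambda'=\Lambda$.
By Theorem~\ref{thm:rigid}(ii), no separable safe set contains $K\times\{0\}$.

(iii): Let $I$ consist of $j$ and its neighbors, and let $\Lambda'=\{\lambda\in\R^I:Q_{jI}\lambda=0\}$.
Since $Q_{jb}\ne0$, we have $\one_b\notin\Lambda'$.
By Theorem~\ref{thm:rigid}(i), every separable safe set projects onto an energy ball with $e_I(m)\in\Lambda'$.
Lemma~\ref{lem:box} applies again.

(iv): Suppose there is a node $j\in\cC\setminus\{b\}$.
Every separable safe set projects onto an energy ball with $|m_b|\le c$ and
\[
 E\le D_b(c;m_b)\le\bar E\coloneqq\max_{|t|\le c}D_b(c;t).
\]
If the ball contains both points $\pm L\one_j$, then
\[
 2\bar E\ge D_j(L)+D_j(-L)\ge H_j(L)+H_j(-L).
\]
This fails for large $L$.

Conversely, let $\cC=\{b\}$.
We use~\eqref{eq:source} with all other storages included:
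\[
 h=c^2-x_b^2-\epsilon\sum_{j\ne b}H_j,\qquad
 u=\Bigl(\frac{2x_b}\epsilon-e_b\Bigr)Q_{\cP b}.
\]
Since $\dot x_b=-e_\cP^\top Q_{\cP b}$, we get $\dot h=\epsilon\sum_{j\ne b}R_je_j^2\ge0$.
The set $\{h\ge0\}$ is compact and separable.
For small $\epsilon$, it contains any given compact subset of $\{|x_b|<c\}$.
\end{proof}

Barrier~\eqref{eq:barrier} differs from~\eqref{eq:source} in two essential ways.
It subtracts the storage of the whole cell, and it centers the port storages at the efforts that cancel the action of $b$.
Its input bound depends on $\gamma$ and $\epsilon$.

\begin{remark}[Unbounded safe sets]\label{rem:noncompact}
Theorem~\ref{thm:hop}(iii) remains true if, instead of compactness, we require a closed safe set with anchors at all $j\ne b$.
This class includes~\eqref{eq:source} with $\varphi=c-x_b$.

To see this, take $I$ as in the proof and a neighbor $k\in I$ of $b$.
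By Lemma~\ref{lem:clamp}, $\cS_{\{b,k\}}$ is invariant under a lossless two-node system with constant forcing.
The efforts are onto, so this system has an equilibrium and takes the form~\eqref{eq:osc} around it.
Thus $\cS_{\{b,k\}}$ is a union of level curves, and $z_b\le c$ bounds their levels.
Hence $x_b$ and $x_k$ are bounded on $\cS$, and $b$ also has an anchor.
Repeating the argument along the edges of $I$ shows that $\cS_I$ is compact, so Proposition~\ref{prop:rigid} applies as before.
\end{remark}

When cancellation fails and the storages are quadratic, the states that remain certifiable form an explicit cone.
Rescaling the coordinates reduces to unit coefficients.

\begin{corollary}[Certifiable cone]\label{cor:cone}
Suppose the cell is lossless, $H_j=x_j^2/2$ on $\cC$, and~\eqref{eq:cancel} fails.
Let $\Pi$ be the orthogonal projector onto $\Lambda$, and let $\theta=\|\one_b-\Pi\one_b\|>0$.
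A vector $z\in\R^\cC$ lies in $\cS_\cC$ for some separable safe set $\cS$ if and only if
\begin{equation}\label{eq:cone}
 (\Pi z)_b+\theta\,\|z-\Pi z\|\le c .
\end{equation}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:cone}.
\end{proof}

\subsubsection{Effect of Dissipation}
We turn to (P3), using the following family of networks.

\begin{example}[Uniform ladder]\label{ex:ladder}
Let $N=d+1$, $b=1$, $\cP=\{N\}$, $H_j=x_j^2/2$, and $R_j=r$ for all $j$.
Let $Q_{j,j+1}=-Q_{j+1,j}=1$, with all other entries zero.
Then $\cC=\{1,\dots,d\}$ and $\cW=\R\one_d$.
Condition~\eqref{eq:cancel} holds exactly when $d\le2$.
For $r=0$, the bound in Theorem~\ref{thm:hop}(iii) is therefore attained, by a constraint of relative degree three.
\end{example}

\begin{theorem}[Weak and strong losses]\label{thm:loss}
\leavevmode
\begin{enumerate}[\upshape(i)]
 \item \emph{Weak losses.}
 Suppose~\eqref{eq:cancel} fails, and the difference quotients of the efforts in the cell lie in $[\underline\mu,\bar\mu]\subset(0,\infty)$.
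 There are $r_0,M>0$, depending only on $Q_{\cC\cC}$, $b$, $\cW$, $\underline\mu$, and $\bar\mu$, with the following property.
 If $R_j\le r_0$ for all $j\in\cC$, then $\|x_\cC\|\le Mc$ on every separable safe set that contains the origin.
 In particular, $\cA$ is not separably enforceable.
 \item \emph{Strong losses.}
 For every $d$ there is $r_1$ such that, on the uniform ladder with $r\ge r_1$, the set $\cA$ is separably enforceable by polytopes.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Suppose no such constants exist.
Then there are admissible efforts $e^n$, cell losses $R^n\to0$, bounds $c_n>0$, and separable safe sets containing $0$ whose cell projections $T_n$ satisfy
\[
 \rho_n\coloneqq\max_{z\in T_n}\|z\|\ge nc_n .
\]
By Lemma~\ref{lem:net}, the separable set $\hat T_n=T_n/\rho_n$ is invariant under
\[
 \dot z=(Q_{\cC\cC}-R^n)\hat e^n(z)+\hat w_n ,
\]
where $\hat e^n(z)=e^n_\cC(\rho_nz)/\rho_n$ and $\hat w_n\in\cW$.
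The functions $\hat e^n_j$ obey the same slope bounds.
Averaging this equation over a trajectory in the unit ball gives $\|\hat w_n\|\le\bar\mu\|Q_{\cC\cC}-R^n\|$.

Pass to a subsequence along which $\hat w_n\to\hat w\in\cW$, $\hat e^n\to\hat e$ locally uniformly, and $\hat T_n\to T$ in the Hausdorff metric.
The slope bounds ensure that $\hat e$ satisfies Assumption~\ref{ass:storage}.
The compact set $T$ contains $0$ and a unit vector, and it lies in $\{z_b\le0\}$.
It is separable, because for any two convergent sequences of points one alternative in~\eqref{eq:exchange} holds infinitely often.
By continuous dependence of solutions, $T$ is forward invariant under $\dot z=Q_{\cC\cC}\hat e(z)+\hat w$.

Since~\eqref{eq:cancel} fails, $|\cC|\ge2$.
By Proposition~\ref{prop:rigid}, $T$ is an energy ball centered at an equilibrium $m$, and its level is positive.
The coordinate $z_b$ has a unique maximizer on this ball, of the form $m[b\to t]$ with $t>m_b$.
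That maximizer is $0$.
Hence $m=m_b\one_b$ with $m_b<0$, and the equilibrium equation reads
\[
 \hat e_b(m_b)\,Q_{\cC b}=-\hat w\in\cW .
\]
As $\hat e_b(m_b)\ne0$, this is~\eqref{eq:cancel}, a contradiction.

(ii): See Appendix~\ref{app:strong}.
\end{proof}

Thus, for $R_b=0$ and bi-Lipschitz efforts, the cancellation condition remains necessary and sufficient under all sufficiently small losses in the cell.
The proof is by compactness and gives no numerical value of $r_0$.

\section{Numerical Examples}

All values in this section follow from the formulas above; no simulation is involved.

\subsection{Port Placement in the LC Ladder}
Example~\ref{ex:lc} gives the following comparison.
\begin{center}
\begin{tabular}{@{}llcc@{}}
\toprule
$\cP$ & $\cC$ & Port-insulated & \eqref{eq:cancel}\\
\midrule
$\{L_1,L_2\}$ & $\{C_1\}$ & Yes & Holds\\
$\{L_1,C_2\}$ & $\{C_1,L_2\}$ & No & Holds\\
$\{L_1\}$ & $\{C_1,L_2,C_2\}$ & No & Fails\\
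\bottomrule
\end{tabular}
\end{center}
The first and last placements are simulated in~\cite{leung}.
The second uses a current source at $C_2$ and lies outside the feasibility theorem there.
For all resistances, it admits the CBF
\begin{multline*}
 h_{\gamma,\epsilon}=c-q_1-\frac1\gamma\Bigl(\frac{q_1^2}{2C_1}+\frac{\phi_2^2}{2L_2}\Bigr)\\
 -\frac\epsilon\gamma\Bigl(\frac{\phi_1^2}{2L_1}+\frac{(q_2+\gamma C_2)^2}{2C_2}\Bigr).
\end{multline*}

For the last placement, take $C_1=L_2=1$, $C_2=2$, and $c=0.8$ as in~\cite{leung}, but set $R_{L_2}=0$.
In the coordinates $(q_1,q_2/\sqrt2,\phi_2)$, the space $\Lambda$ is spanned by $(1,\sqrt2,0)$, so $\theta=\sqrt{2/3}$.
With both capacitors uncharged, the largest current $|i_2|$ in any separable safe set is $0.8\sqrt{3/2}\approx0.98$, however large the inputs may be.

\subsection{Distance in the Lossless Uniform Ladder}
Let $r=0$ and $d\ge3$ in Example~\ref{ex:ladder}, and put $k=\lceil d/2\rceil$.
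Then $\Lambda$ is spanned by $(1,0,1,0,\dots)$, and $\theta^2=1-1/k$.
By~\eqref{eq:cone}, the cell state $t\one_2$ is certifiable exactly when
\[
 |t|\le c\sqrt{k/(k-1)} .
\]
The unforced energy ball already certifies $|t|\le c$.
Unlimited actuation improves this by the factor $\sqrt2$ for $d=3,4$, and by a factor tending to one as $d\to\infty$.
For $d=2$, every $t$ is certifiable.
The limitation comes from separability: Remark~\ref{rem:nonsep} shows that general compact controlled invariant sets fill $\operatorname{int}(\cA)$ for every $d$.

\section{Conclusion}

On a lossless cell with at least two nodes, arbitrary single-node terms certify no more than shifted physical storages do (Theorem~\ref{thm:rigid}).
For lossless cells, the exact requirement on the ports is cancellation for a one-sided bound and port insulation for a two-sided bound (Theorem~\ref{thm:hop}).
The resulting two-hop limit persists under weak losses for bi-Lipschitz efforts, and it can fail under strong losses (Theorem~\ref{thm:loss}).
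Intermediate damping, vector-valued subsystems, and barriers with terms on edges remain open.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:box} (Uncovered box)}\label{app:box}

\begin{proof}
For $\lambda\in\R^I$, put $n(\lambda)=\sum_{j\ne b}|\lambda_j|$.
Since $\one_b\notin\Lambda'$, this is a norm on $\Lambda'$.
Hence $|\lambda_b|\le\kappa\,n(\lambda)$ on $\Lambda'$ for some $\kappa>0$.
Let
\[
 \eta=\sum_{j\ne b}\min\{H_j(1),H_j(-1)\}>0 .
\]
Choose $\delta>0$ with $\delta\kappa\le1$ and $\delta e_b(c)<\eta$, and set
\[
 K=\{z:\ z_b=c-\delta,\ |z_j|\le1\text{ for }j\ne b\}.
\]

Suppose $K\subseteq\{D_I\le E\}\subseteq\{z_b\le c\}$, with $\lambda=e_I(m)\in\Lambda'$.
The second inclusion gives $E\le D_b(c)$.
By convexity, every $z\in K$ then satisfies
\[
 \sum_{j\ne b}D_j(z_j)\le D_b(c)-D_b(c-\delta)\le\delta\bigl(e_b(c)-\lambda_b\bigr).
\]
Pick $z_j\in\{-1,1\}$ with $\lambda_jz_j=-|\lambda_j|$.
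Because $D_j(t)=H_j(t)-\lambda_jt+D_j(0)$, the left side is at least $\eta+n(\lambda)$.
The right side is at most $\delta e_b(c)+n(\lambda)<\eta+n(\lambda)$, a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cone} (Certifiable cone)}\label{app:cone}

\begin{proof}
Energy balls are now Euclidean balls.
By Theorem~\ref{thm:rigid}(ii), $z$ is covered if and only if $\|z-m\|+m_b\le c$ for some $m\in\Lambda$.
Write $m=\Pi z+y$ with $y\in\Lambda$, and let $a=\|z-\Pi z\|$.
Since $\|\Pi\one_b\|^2=1-\theta^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
 y_b&=y^\top\Pi\one_b\ge-\sqrt{1-\theta^2}\,\|y\|,\\
 \|z-m\|&=\sqrt{a^2+\|y\|^2}\ge\theta a+\sqrt{1-\theta^2}\,\|y\| .
\end{align*}
Both are equalities at $y=-(a/\theta)\Pi\one_b$.
So the minimum of $\|z-m\|+m_b$ over $\Lambda$ is $(\Pi z)_b+\theta a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}(ii) (Strong losses)}\label{app:strong}

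\begin{proof}
We intersect two families of exponential-CBF inequalities~\cite{nguyen} with lower bounds on the coordinates.
For $0\le k\le d$, let
\[
 p_k^\sigma(x)=\one_1^\top(Q+\sigma\,\mathrm{Id})^kx .
\]
This linear form involves only $x_1,\dots,x_{k+1}$, and the coefficient of $x_{k+1}$ is one.
For $j\le k+1$, the coefficient of $x_j$ is a polynomial in $\sigma$ with leading term $\binom{k}{j-1}\sigma^{k-j+1}$.
Hence there is $\sigma_0\ge1$, depending only on $d$, such that all coefficients are nonnegative for $\sigma\ge\sigma_0$.
For $k<d$, the dynamics give
\begin{equation}\label{eq:chain}
 \dot p_k^\sigma=p_{k+1}^\sigma-(r+\sigma)p_k^\sigma .
\end{equation}
Write $p_k=p_k^{\sigma_0}$, and let $\Gamma\ge1$ bound the coefficient sum of every $p_k$.
Set $r_1=5\Gamma^2$ and let $r\ge r_1$.

\emph{The polytope.}
Let $K\subset\operatorname{int}(\cA)$ be compact.
Define $\cS$ by
\begin{gather*}
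 x_j\ge-L\quad(j\le d),\qquad x_N\ge-3\Gamma^2L,\\
 p_k\le\eta,\qquad p_k^\sigma\le c(r+\sigma)^k\qquad(0\le k\le d).
\end{gather*}
As $\sigma\to\infty$, we have $p_k^\sigma/(r+\sigma)^k\to x_1$ uniformly on $K$.
We can therefore choose $\sigma\ge\sigma_0$, then $\eta>0$, and then $L\ge(1+\sigma-\sigma_0)^d\eta$, so that $K\subseteq\cS$.

The inequality $p_0^\sigma\le c$ gives $\cS\subseteq\cA$.
From $p_k\le\eta$ and the lower bounds,
\begin{equation}\label{eq:upper}
 x_{k+1}\le\eta+\Gamma L\le2\Gamma L\qquad(0\le k\le d),
\end{equation}
so $\cS$ is compact.
If $x,y\in\cS$ and $y_j\le x_j$, then $x[j\to y_j]\in\cS$, because all the forms have nonnegative coefficients.
Thus $\cS$ is separable.

\emph{Faces that do not involve the input.}
Let $k<d$.
On the face $p_k=\eta$, \eqref{eq:chain} gives $\dot p_k\le(1-r-\sigma_0)\eta\le0$.
On the face $p_k^\sigma=c(r+\sigma)^k$, it gives $\dot p_k^\sigma\le0$.
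On the face $x_j=-L$ with $j\le d$, \eqref{eq:upper} gives
\[
 \dot x_j\ge-2\Gamma L+rL-3\Gamma^2L\ge0 .
\]

\emph{Faces that involve the input.}
On the face $x_N=-3\Gamma^2L$, we have $p_d\le2\Gamma^2L-3\Gamma^2L\le-L$, and
\[
 p_d^\sigma=\sum_{k=0}^d\binom dk(\sigma-\sigma_0)^{d-k}p_k\le(1+\sigma-\sigma_0)^d\eta-L\le0 .
\]
So this face is disjoint from the two upper faces with $k=d$.
By compactness, $x_N+3\Gamma^2L$ is bounded below by a positive constant on those two faces.
Choose the affine feedback for which
\[
 \dot x_N=-g\,(x_N+3\Gamma^2L).
\]
For large $g$, we get $\dot p_d\le0$ and $\dot p_d^\sigma\le0$ on the respective upper faces, since the other terms are bounded on $\cS$ independently of $g$.
On the lower face, $\dot x_N=0$.

Every exterior normal of a polytope is a nonnegative combination of the normals of its active constraints.
By Bony's theorem, $\cS$ is invariant.
\end{proof}

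\begin{remark}[Role of the hypotheses]\label{rem:nonsep}
Let $r=0$.
The polyhedron $\{p_k^\sigma\le c\sigma^k,\ 0\le k\le d\}$ lies in $\cA$ and contains $K$ for large $\sigma$.
By~\eqref{eq:chain}, it is invariant under the feedback for which $\dot p_d^\sigma=-\sigma p_d^\sigma$, and this closed loop is linear and Hurwitz.
Intersecting the polyhedron with a large Lyapunov ellipsoid gives a compact invariant set that contains $K$, for every $d$.
So separability cannot be dropped from Theorem~\ref{thm:hop}(iii).
The polyhedron itself is separable for $\sigma\ge\sigma_0$, so the anchor hypothesis cannot be dropped from Remark~\ref{rem:noncompact} either.
\end{remark}

\end{document}
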